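\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\rd}{\mathrm{d}}

\title{Discrepancy estimates for the Metropolis algorithm\\
with one driver sequence for all targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
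A driver sequence turns the Metropolis algorithm into a deterministic algorithm
whose input is the target density. Dick and Rudolf showed that, for each
log-concave and log-Lipschitz target on the unit ball of $\R^d$, most driver
sequences give a star-discrepancy of order almost $n^{-1/2}$. We ask what happens
if the target is chosen after the driver sequence. For every $d\ge2$ we prove that
the worst-case discrepancy of almost every driver sequence has the exact order
$n^{-1/(d+2)}$. The reason is that a perturbation of size $\eps$ of the
log-density can move a sample average by $\sqrt\eps$. Random numbers of lower
precision do better. For $d\ge4$ and proposals drawn from a suitable lattice we
determine the worst-case discrepancy as a function of the mesh, up to logarithms.
The best mesh gives $n^{-2/(d+4)}$. No driver sequence does better than
$n^{-2/d}$, and none avoids the curse of dimensionality.
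\end{abstract}

\section{Introduction}

In Markov chain quasi-Monte Carlo the random numbers of a Markov chain simulation
are replaced by a deterministic driver sequence. A practitioner who fixes the seed
of a random number generator does the same. In both cases one would like to use
the sequence again for other target distributions, for instance while the target
is being fitted to data. The target may then depend on the driver sequence, and
error bounds for a fixed target no longer apply.

Owen and Tribble \cite{OT} and Chen, Dick and Owen \cite{CDO} proved consistency
for completely uniformly distributed driver sequences. On continuous state spaces
this uses a coupling or contraction assumption, and no rate is obtained. Rates
were proved in \cite{DRZ} for uniformly ergodic chains and by Dick and Rudolf
\cite{DR} for variance bounding chains. The main example in \cite{DR} is the
Metropolis algorithm with ball walk proposal for the class $\mathcal R_{\alpha,d}$
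of log-concave densities on the unit ball whose logarithm is $\alpha$-Lipschitz,
see also \cite{MN}. For each density in this class, a driver sequence chosen
uniformly at random gives discrepancy $O(\sqrt{\log n/n})$ with high probability,
and the constant is polynomial in $d$ and $\alpha$. The authors of \cite{DR} leave
open whether a single sequence can have Monte Carlo behavior for a whole class of
kernels. The recent rates of Du, Dick, Pan and Zhu \cite{DDPZ} concern arrays of
Metropolis chains, again for a fixed target. Laws of large numbers which are
uniform in a finite-dimensional parameter are used in econometrics under stability
conditions on the simulated paths \cite{DS}.

Here we ask how good the sequences produced in \cite{DR} are for the whole class
$\mathcal R_{\alpha,d}$, and whether uniform random numbers are a good way to
produce them. We are not aware of earlier rates for this problem. The answer is
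governed by the failure of two Metropolis chains with common random numbers to
stay together. This effect is known in physics as damage spreading, see for
example \cite{BCK}.

\subsection{Main results}

Let $\cD(\cU_n)$ be the supremum, over all targets in $\mathcal R_{\alpha,d}$, of
the star-discrepancy of the $n$ points generated by the driver sequence $\cU_n$.
Let $d\ge2$. Our first result (Theorem~\ref{thm:main}) states that for almost
every infinite driver sequence and all large $n$
\begin{equation}\label{eq:intro1}
 c\,n^{-1/(d+2)}\le \cD(\cU_n)\le C\,n^{-1/(d+2)} .
\end{equation}
The lower bound needs only one test set, a half ball, and only targets whose
logarithm is within $\eps=n^{-2/(d+2)}$ of that of one truncated Gaussian density.
Such a perturbation changes every probability under the target by $O(\eps)$, yet
it can change the sample average by $\sqrt\eps$. Roughly, it lets one reverse one
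acceptance decision in $1/\eps$, and each reversal renews the fluctuation of the
next $1/\eps$ terms of the sum. If $r\ge2$ derivatives of the log-density are
bounded, the exact order is $n^{-r/(2d+2r)}$. Thus no finite smoothness restores
the Monte Carlo rate.

Our second result (Theorem~\ref{thm:grid}) concerns random driver sequences whose
proposals are restricted to a lattice of mesh $\eta$. For $d\ge4$ and a suitable
lattice, $\cD(\cU_n)$ has, up to logarithmic factors, the exact order
\begin{equation}\label{eq:intro2}
 R(n,\eta)=\eta^2+\min\bigl\{(n\eta^d)^{-1/2},\ n^{-1/(d+2)}\bigr\}.
\end{equation}
The best mesh is $\eta=n^{-1/(d+4)}$, which gives $n^{-2/(d+4)}$. Refining the
mesh further makes the worst-case error larger.

Finally, every driver sequence satisfies $\cD(\cU_n)\ge c\,n^{-2/d}$
(Theorem~\ref{thm:all}). For $d\ge4$, the number of steps needed for worst-case
discrepancy $\delta$ is therefore as follows.
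\begin{center}
\begin{tabular}{ll}
uniform random numbers & of order $\delta^{-d-2}$,\\
random numbers on the best lattice & of order $\delta^{-d/2-2}$, up to logarithms,\\
any driver sequence & at least of order $\delta^{-d/2}$.
\end{tabular}
\end{center}
In particular, for $d\ge5$ no driver sequence has the Monte Carlo rate on
$\mathcal R_{\alpha,d}$. We also show that the polynomial dependence on $d$ in
\cite{DR} is lost when the driver sequence may not depend on the target. The two
bounds for arbitrary sequences follow from classical fooling arguments. The main
work lies in \eqref{eq:intro1} and \eqref{eq:intro2}.

\subsection{Outline}

Section~\ref{sec:back} sets up the algorithm so that exact and lattice proposals
can be treated together. In Section~\ref{sec:pair} we show that the sums along two
chains with a common driver sequence separate diffusively.
Section~\ref{sec:random} contains the proof of \eqref{eq:intro1}. Lattice
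proposals and the bounds for arbitrary sequences are treated in
Section~\ref{sec:beyond}.

\section{Background on the Metropolis algorithm}\label{sec:back}

Fix $d\ge2$, $\alpha>0$ and a step size $0<\gamma\le1$. Unless stated otherwise,
positive constants $c,C$ depend only on $d,\alpha,\gamma$, and those without an
index may change from line to line. Let $G$ be the closed Euclidean unit ball,
$\lambda$ the Lebesgue measure, and $x^{(k)}$ the $k$th coordinate of $x$. The
test sets are $\mathscr B=\{(-\infty,a)\cap G:a\in\R^d\}$. They include $G$ and
the half ball
\[
 H=\{x\in G: x^{(1)}<0\}.
\]
Let $\cV$ be the set of convex $\alpha$-Lipschitz functions on $G$, so that
$\mathcal R_{\alpha,d}=\{e^{-V}:V\in\cV\}$. Let $\pi_V$ be the probability measure
on $G$ proportional to $e^{-V}\lambda$. The update function is
\[
 \varphi_V(x;z,w)=\begin{cases}x+z&\text{if }x+z\in G\text{ and }V(x+z)-V(x)\le w,\\
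 x&\text{otherwise.}\end{cases}
\]
In the first case we say that the proposal $x+z$ is accepted. Adding a constant to
$V$ changes neither $\pi_V$ nor $\varphi_V$.

\begin{definition}[Worst-case discrepancy]
A \emph{driver sequence} $\cU_n$ consists of a point $x_1\in G$ and of pairs
$(z_i,w_i)\in\gamma G\times[0,\infty]$, $1\le i<n$. The \emph{trajectory} of $V$
is given by $x_1^V=x_1$ and $x^V_{i+1}=\varphi_V(x_i^V;z_i,w_i)$. We put
\[
 \cD(\cU_n)=\sup_{V\in\cV}\ \sup_{A\in\mathscr B}\
 \Bigl|\frac1n\sum_{i=1}^n1_A(x_i^V)-\pi_V(A)\Bigr|.
\]
\end{definition}

This is the algorithm of \cite[Section~5.3]{DR} in other coordinates. There $z_i$
is generated from the first $d$ coordinates of a point $u_i\in[0,1]^{d+1}$, and
$e^{-w_i}$ is the last coordinate. We take the generator of the ball to be onto,
as the usual one is, so that every $\cU_n$ occurs.

\begin{definition}[Random driver sequence on a grid]
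A \emph{grid of mesh} $\eta>0$ is a set $L=\theta+L_0$, where $\theta\in\R^d$,
$L_0=\eta T\Z^d$, and $T$ is a matrix with $\|T\|,\|T^{-1}\|\le2$. The measures
$\mu$ and $\mu_0$ give mass $\eta^d|\det T|$ to each point of $L$ and $L_0$,
respectively. The grid of mesh $\eta=0$ is $L=L_0=\R^d$ with $\mu=\mu_0=\lambda$.
The \emph{random driver sequence on $L$} has independent entries, with $x_1$
uniform on $L\cap G$, $z_i$ uniform on $L_0\cap\gamma G$, and $w_i$ standard
exponential.
\end{definition}

Mesh $0$ corresponds to independent uniform points $u_i$. We call this the
\emph{uniform driver sequence}. We always assume $\eta\le\eta_0$, where the
constant $\eta_0\le1/4$ will be lowered finitely many times. All constants are
uniform in the grid. Until Section~\ref{sec:beyond} a grid is fixed and the driver
sequence is the random one on it.

By counting the cells of the grid which meet the boundary of a convex set $S$ of
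diameter at most $t$, we obtain
\begin{equation}\label{eq:count}
 |\mu(S)-\lambda(S)|\le C\eta(t+\eta)^{d-1},
\end{equation}
and the same holds for $\mu_0$. Nonzero points of $L_0$ have length at least
$\eta/2$. Hence $\mu_0(tG\setminus\{0\})\le Ct^d$ for all $t>0$.

The trajectory of $V$ is a Markov chain on $L\cap G$ with transition kernel
\[
 K_V(x,\rd y)=k_V(x,y)\,\mu(\rd y)+(1-a_V(x))\,\delta_x(\rd y),\qquad
 k_V(x,y)=\frac{1_{|y-x|\le\gamma}}{\mu_0(\gamma G)}\min\{1,e^{V(x)-V(y)}\},
\]
where $a_V(x)=\int_G k_V(x,y)\mu(\rd y)$. It is reversible with respect to the
probability measure $\pi_V^L$ on $G$ proportional to $e^{-V}\mu$. We write $P_V$
for its Markov operator. The next lemma is standard, compare \cite{MN}.

\begin{lemma}\label{lem:doeblin}
There is a constant $m\in\mathbb N$ such that for all $\alpha$-Lipschitz $V$, all
$x\in L\cap G$ and all $j\ge m$ we have $a_V(x)\ge c$ and
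$K_V^j(x,\cdot)\ge c\,\mu(\cdot\cap G)$. Further, for every Borel set $A$ and
$f=1_A-\pi_V^L(A)$ there is a function $g$ on $L\cap G$ with $g-P_Vg=f$ and
$|g|\le C$.
\end{lemma}

\begin{proof}
Let $m=\lceil4/\gamma\rceil+2$. For $x,y\in L\cap G$ place $m-1$ equally spaced
points on the segment from $(1-\gamma/4)x$ to $(1-\gamma/4)y$, including its ends.
The balls of radius $\gamma/4$ around them lie in $G$ and have $\mu$-measure at
least $c$ by \eqref{eq:count}. Every path from $x$ through these balls to $y$ has
steps of length at most $\gamma$, and $k_V\ge c$ on each step. This proves the
bounds on $a_V$ and $K_V^m$, and $K_V^j=K_V^{j-m}K_V^m$. By Doeblin's theorem the
series $g=\sum_{j\ge0}P_V^jf$ converges uniformly at a geometric rate.
\end{proof}

For such $f,g$ and arbitrary $y_0,\dots,y_k\in L\cap G$ we have
\begin{equation}\label{eq:poisson}
 \sum_{i=1}^kf(y_i)=\sum_{i=1}^k\bigl(g(y_i)-P_Vg(y_{i-1})\bigr)+P_Vg(y_0)-P_Vg(y_k).
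\end{equation}

\section{On two chains with a common driver sequence}\label{sec:pair}

In this section $V$ is $\alpha$-Lipschitz, and $(X_i)_{i\ge0}$, $(Y_i)_{i\ge0}$
are generated by $\varphi_V$ with the same random pairs $(z,w)$. They start from
fixed points $X_0,Y_0\in L\cap G$ with $|X_0-Y_0|\ge\gamma/2$. We put
$\xi_i=Y_i-X_i\in L_0$. We first show that the chains are apart for a positive
fraction of the time.

\begin{lemma}\label{lem:apart}
There is a constant $\delta>0$ such that, if $k\ge C$ and $k\eta^d\le c$, then
\[
 \sum_{i=0}^{k-1}\P\bigl[\,|X_i|\le\gamma/4,\ |\xi_i^{(1)}|>\delta\,\bigr]\ge ck .
\]
\end{lemma}

\begin{proof}
Call a step a \emph{split} if exactly one of the chains accepts. At a split the
difference changes by $\pm z$. At all other steps it stays the same.

Suppose that the current difference is $\xi\ne0$, and let
$S=\{x\in L\cap G:x+\xi\notin G\}$. Every $x\in L\cap G$ satisfies $x+j\xi\in S$
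for some integer $0\le j\le2/|\xi|$. Since $\mu$ is invariant under translation by
$\xi$, we get $\mu(G)\le(1+2/|\xi|)\mu(S)$, and so $\mu(S)\ge c|\xi|$. If none of
the next $m$ steps is a split, the first chain cannot be in $S$ after these steps,
because the second chain stays in $G$. By Lemma~\ref{lem:doeblin} a split
therefore occurs within $m$ steps with probability at least $c|\xi|$. Hence the
expected waiting time for the next split, truncated at $k$, is at most
\[
 \omega(\xi)=\min\{k,C/|\xi|\},\qquad\text{where }\omega(0)=k.
\]

Let $\eta\le\delta\le1$ and $E=\{\xi:|\xi|\le2,\ |\xi^{(1)}|\le\delta\}$. We group
the times $i<k$ by the last preceding split. The times before the first split
contribute at most $\omega(\xi_0)\le C$. The law of $z$ is at most $C\mu_0$, and
$z$ is independent of the current difference. Thus
\[
 \sum_{i<k}\P[\xi_i\in E]\le C+\sum_{j<k}\sum_{\pm}\E\,(\omega1_E)(\xi_j\pm z)
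 \le C+Ck\int_E\omega\,\rd\mu_0 .
\]
The origin contributes at most $Ck\eta^d$ to the integral. The region
$0<|\xi|\le\sqrt\delta$ contributes at most
$C\sum_{j\ge0}(2^{-j}\sqrt\delta)^{d-1}\le C\sqrt\delta$, because $d\ge2$. The
rest contributes at most $C\mu_0(E)/\sqrt\delta\le C\sqrt\delta$. On the other
hand, $\P[|X_i|\le\gamma/4]\ge c$ for $i\ge m$. The sum in the lemma is therefore
at least $c(k-m)-C-Ck(k\eta^d+\sqrt\delta)$. It remains to choose $\delta$ small
and $\eta_0\le\delta$.
\end{proof}

Let $f=1_H-\pi_V^L(H)$ and let $g$ be given by Lemma~\ref{lem:doeblin}.

\begin{lemma}\label{lem:var}
Let $x,y\in L\cap G$ with $|x|\le\gamma/4$ and $|x^{(1)}-y^{(1)}|>\delta$. Then
$W=g(\varphi_V(x;z,w))-g(\varphi_V(y;z,w))$ has variance at least $c$.
\end{lemma}

\begin{proof}
The equation for $g$ reads $a_V(u)g(u)=f(u)+\int_G k_V(u,v)g(v)\mu(\rd v)$. Apply
\eqref{eq:count} to two balls of radius $\gamma$ and to their intersection.
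Together with the Lipschitz property of $V$ this gives
$\int_G|k_V(u,v)-k_V(u',v)|\mu(\rd v)\le C(|u-u'|+\eta)$. Since
$c\le a_V\le1$, it follows for $u,u'\in L\cap G$ that
\begin{equation}\label{eq:jump}
 \Bigl|g(u)-g(u')-\frac{1_H(u)-1_H(u')}{a_V(u)}\Bigr|\le C(|u-u'|+\eta).
\end{equation}

Consider the three points $z_*=-x^{(1)}e_1+te_2$ with $t\in\{0,\pm\gamma/4\}$. The
second difference of $|y+z_*|^2$ along them is $\gamma^2/8$. So one of them, which
we fix, satisfies $\bigl||y+z_*|^2-1\bigr|\ge\gamma^2/32$. Let $N$ be the ball
around $z_*$ of radius $\sigma\le\min\{\delta,\gamma^2/200\}$. Note that
$N\subset\frac34\gamma G$. Suppose that $z\in N$ and $w\ge\alpha$, so that every
proposal in $G$ is accepted.

The first chain moves to $x+z$, which lies in $H$ exactly when
$z^{(1)}<z_*^{(1)}$. The set $y+N$ is either disjoint from $G$ or contained in
$G$, and it does not meet the hyperplane $\{u^{(1)}=0\}$. By \eqref{eq:jump} the
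second term of $W$ therefore varies by at most $C(\sigma+\eta)$. Again by
\eqref{eq:jump}, the values of $W$ on the two halves of $N$ differ by at least
$1-C(\sigma+\eta)$. For a small constant $\sigma$ and small $\eta_0$ this is at
least $1/2$. By \eqref{eq:count} each half, together with the event $w\ge\alpha$,
has probability at least $c$.
\end{proof}

\begin{proposition}\label{prop:pair}
There is a constant $c_1>0$ such that, if $k\ge1/c_1$ and $k\eta^d\le c_1$, then
\[
 \P\Bigl[\,\Bigl|\sum_{i=0}^k\bigl(1_H(X_i)-1_H(Y_i)\bigr)\Bigr|\ge c_1\sqrt k\,\Bigr]\ge c_1 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:poisson} the sum differs by at most $C$ from a martingale $M$ with
$k$ bounded increments. The conditional variance of an increment is the variance
of $W$ at the current pair of states. Lemmas~\ref{lem:apart} and \ref{lem:var}
give $\E M^2\ge ck$, and Azuma's inequality gives $\E M^4\le Ck^2$. Now apply the
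Paley--Zygmund inequality to $M^2$.
\end{proof}

\section{Rate of convergence of random driver sequences}\label{sec:random}

\subsection{Tools: branches and bumps}

\begin{definition}[Branch]
Let $V$ be $\alpha$-Lipschitz and $0<\eps\le1$. A step $(x;z,w)$ is
\emph{marginal} if $x+z\in G$ and $|V(x+z)-V(x)-w|\le2\eps$. A \emph{branch} is a
sequence of decisions, together with the resulting states, which follows
$\varphi_V$ at non-marginal steps and may accept or reject at marginal steps.
\end{definition}

Given $x$ and $z$, a step is marginal with probability at most $4\eps$. If
$|V'-V|\le\eps$ on $L\cap G$, then the trajectory of $V'$ is a branch. We control
all branches at once by the first moment method for branching random walks, see
\cite{Bi}.

\begin{lemma}\label{lem:branch}
Consider the branches $x_1,\dots,x_n$ which start at the initial point of $\cU_n$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-n\eps}$, every branch has at most
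$20n\eps$ marginal steps.
\item[(b)] Let $A$ be a Borel set and $\sqrt\eps\le\tau\le1$. With probability at
least $1-2e^{-n\tau^2}$, every branch satisfies
$|\frac1n\sum_{i=1}^n1_A(x_i)-\pi_V^L(A)|\le C(\tau+1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give a branch with $j$ marginal steps the weight $e^j$. In one step the
expected total weight grows at most by the factor $1+4\eps(2e-1)\le e^{18\eps}$.
Markov's inequality gives the claim.

(b) Take $g$ from Lemma~\ref{lem:doeblin}, and give a branch the weight
$e^{\tau M}$ with $M=\sum_i(g(x_{i+1})-P_Vg(x_i))$. By Hoeffding's lemma the
successor chosen by $\varphi_V$ multiplies the weight by at most $e^{C\tau^2}$ in
expectation. The other successor exists with probability at most $4\eps$, so it
adds at most $C\eps\le C\tau^2$ to this factor. The expected total weight is thus
at most $e^{C'n\tau^2}$. Hence some branch has $M\ge(C'+1)n\tau$ with probability
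at most $e^{-n\tau^2}$. The same holds for $-M$, and we conclude by
\eqref{eq:poisson}.
\end{proof}

The lower bounds use perturbations of $V_0(x)=\frac\alpha4|x|^2$. Fix a smooth
function $\beta:\R^d\to[0,1]$ which is supported in $(0,1)^d$ and equals $1$ on
$[\frac14,\frac34]^d$. For $0<h\le1$, a \emph{cube} is a set $Q=h(j+[0,1)^d)$ with
$j\in\Z^d$, and its \emph{core} is $h(j+[\frac14,\frac34]^d)$. Let
$\beta_Q(x)=\beta(x/h-j)$. For a set $\cJ$ of cubes put
\[
 V_\cJ=V_0+\eps\sum_{Q\in\cJ}\beta_Q .
\]
The derivatives of order $r$ of $V_\cJ-V_0$ are $O(\eps h^{-r})$. Hence there is a
constant $0<\kappa\le1$ such that $V_\cJ\in\cV$ for all $\cJ$ whenever
$\eps\le\kappa h^2$. Whenever these functions are used, marginal steps and
branches refer to $V_0$ and $\eps$.

\subsection{Discrepancy bounds}

\begin{proposition}\label{prop:upper}
Let $n\ge2$, $t\ge0$, $0<\eps\le1$ and $\mathcal W\subseteq\cV$. Suppose that there
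are $N$ functions in $\cV$ such that every element of $\mathcal W$, up to an
additive constant, is within $\eps$ of one of them on $L\cap G$. Then, with
probability at least $1-e^{-t}$,
\[
 \sup_{V\in\mathcal W}\sup_{A\in\mathscr B}
 \Bigl|\frac1n\sum_{i=1}^n1_A(x_i^V)-\pi_V^L(A)\Bigr|
 \le C\Bigl(\eps+\frac{\log N+\log n+t}{n}\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $V$ be one of the $N$ functions. In each coordinate let $q_j$ be the smallest
$j/n$-quantile of $\pi_V^L$, $1\le j\le n$, and put $q_0=-\infty$,
$q_{n+1}=\infty$. If $q_j<a\le q_{j+1}$, then
$(-\infty,q_j]\subseteq(-\infty,a)\subseteq(-\infty,q_{j+1})$, and the outer two
sets differ in mass by at most $1/n$. Taking products gives a family $\Gamma$ of
at most $2(n+1)^d$ sets with the following property. Every $A\in\mathscr B$ lies
between two sets of $\Gamma$ whose $\pi_V^L$-measures differ by at most $d/n$.

Let $\tau^2=\eps+(t+\log(4N(n+1)^d))/n$. We may assume $\tau\le1$. With
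probability at least $1-e^{-t}$, Lemma~\ref{lem:branch}(b) holds for all $N$
functions and all sets of their families. Every branch of $V$ then has discrepancy
at most $C\tau$ with respect to $\pi_V^L$. If $|V'-V|\le\eps$ on $L\cap G$, the
trajectory of $V'$ is such a branch, and $|\pi_{V'}^L(A)-\pi_V^L(A)|\le C\eps$ for
all $A$.
\end{proof}

The term $\sqrt\eps$ may look like a loss caused by the union bound. The next
proposition, which is the core of the paper, shows that it is attained.

\begin{proposition}\label{prop:steer}
There are constants $0<c_0\le\kappa$ and $C_0\ge1$ with the following property.
Suppose that
\[
 C_0\eta\le h\le c_0,\qquad
 C_0\max\{\eta^d,1/n\}\le\eps\le c_0\min\{h^2,1/(nh^d)\}.
\]
Then, with probability at least $1-Ce^{-cn\eps}$, there is a set $\cJ$ of cubes
such that $V=V_\cJ$ satisfies
\[
 \Bigl|\frac1n\sum_{i=1}^n1_H(x_i^V)-\pi_V(H)\Bigr|\ge c\sqrt\eps .
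\]
\end{proposition}

\begin{proof}
Let $f=1_H-\pi^L_{V_0}(H)$. By Lemma~\ref{lem:doeblin} there is a constant $p>0$
with $K_V^j(x,\frac\gamma8G)\ge p$ for all $V\in\cV$, $x\in L\cap G$ and $j\ge m$.
Put $b=\min\{p/8,c_1/32\}$ and $B=\lfloor b/\eps\rfloor$. We take $c_0$ small and
$C_0$ large. Then $B$ is as large as we wish, $2B\eta^d\le c_1$, and the cubes
have diameter less than $\gamma/2$. We divide the $n-1$ steps into
$\lfloor(n-1)/(2B)\rfloor\ge cn\eps$ rounds of $2B$ steps and one shorter final
round.

\emph{Step 1: the construction.} We build $\cJ$ round by round, starting from the
empty set, in such a way that the trajectory of $V_\cJ$ in the completed rounds
never changes. At the start of a round, call a cube \emph{frozen} if it contains
the state or the proposal of a marginal step of this trajectory. Adding a cube
which is not frozen to $\cJ$ does not alter the completed rounds. Indeed,
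non-marginal steps do not depend on $\cJ$, and the values of $V_\cJ$ used at
marginal steps stay the same. Every cube of $\cJ$ will be frozen.

Call a step $(x;z,w)$ a \emph{fork} if $|z|\ge\gamma/2$, the proposal $x+z$ lies in
$G$ and in the core of a cube $Q$ which is not frozen, and
\begin{equation}\label{eq:fork}
 0\le w-\bigl(V_\cJ(x+z)-V_\cJ(x)\bigr)<\eps .
\end{equation}
A fork is marginal. It is accepted under $V_\cJ$. Since $x\notin Q$, it is
rejected under $V_{\cJ\cup\{Q\}}$.

Let $X_0,\dots,X_{2B}$ be the trajectory of $V_\cJ$ in the current round. Let $F$
be the event that its first marginal step is among the first $B$ steps and is a
fork. On $F$ let $Y_0,\dots,Y_{2B}$ be the trajectory of $V_{\cJ\cup\{Q\}}$ in
this round, where $Q$ is the cube of that fork. It agrees with $X$ before the
fork. Off $F$ let $Y=X$. Put
\[
 \Sigma_X=\sum_{i=1}^{2B}f(X_i),\qquad\Sigma_Y=\sum_{i=1}^{2B}f(Y_i).
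\]
If $\Sigma_Y>\Sigma_X$ we add $Q$ to $\cJ$, and then $Q$ is frozen from the next
round on. Otherwise we keep $\cJ$. The round contributes
$Z=\max\{\Sigma_X,\Sigma_Y\}$ to the sum of $f$ along the final trajectory. In the
shorter final round we keep $\cJ$.

In Steps 2 and 3 we condition on the earlier rounds. The pairs $(z,w)$ of the
current round are independent of them.

\emph{Step 2: forks are frequent.} Let $|x|\le\gamma/8$. The shell
$\{x+z:\gamma/2\le|z|\le5\gamma/8\}$ lies in $G$ and contains at least
$2c_2h^{-d}$ cubes, for a constant $c_2>0$. Call the round \emph{regular} if at
most $c_2h^{-d}$ cubes are frozen at its start, and assume this. By
\eqref{eq:count} every core has $\mu$-measure at least $ch^d$. So with probability
at least $c$ the proposal falls into the core of a cube in the shell which is not
frozen. In this case $V_0(x+z)-V_0(x)\ge\alpha\gamma^2/32\ge\eps$. Hence
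$0\le V_\cJ(x+z)-V_\cJ(x)\le\alpha$, and \eqref{eq:fork} has probability at least
$c\eps$. Thus a step from $x$ is a fork with probability at least $c\eps$.

For $m\le i<B$, the probability that $|X_i|\le\gamma/8$ and that no marginal step
has occurred so far is at least $p-4\eps B\ge p/2$. Summing over the disjoint
events that the first marginal step is a fork from $X_i$, we get
$\P[F]\ge c\eps(B-m)\ge c$.

\emph{Step 3: the gain of a regular round.} Condition on $F$ and on the steps up
to and including the fork. The two states are then at distance at least
$\gamma/2$, and between $B$ and $2B$ steps remain. Compare $X$ and $Y$ with the
two chains which continue from these states under $\varphi_{V_0}$. They coincide
with these chains unless one of the latter has a marginal step. This has
probability at most $16\eps B\le c_1/2$. Proposition~\ref{prop:pair} and Step~2
now give
\[
 \E|\Sigma_X-\Sigma_Y|\ge\P[F]\cdot\frac{c_1}2\cdot c_1\sqrt B\ge c\sqrt B .
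\]

Both $X$ and $Y$ are adapted to the driver sequence, since a fork is recognized at
the step at which it occurs. Each of their steps agrees with $\varphi_{V_0}$
except with conditional probability at most $4\eps$. So the terms of the sum on the
right of \eqref{eq:poisson}, taken for $V_0$, have conditional means $O(\eps)$. As
$\eps B\le1$, each of $\Sigma_X,\Sigma_Y$ differs by at most $C$ from a centered
martingale with $2B$ bounded increments. From
$2Z=\Sigma_X+\Sigma_Y+|\Sigma_X-\Sigma_Y|$ and Azuma's inequality we obtain
\begin{equation}\label{eq:gain}
 \E Z\ge c\sqrt B-C\ge c_3\sqrt B,\qquad \E\, e^{|Z|/\sqrt B}\le C,
\end{equation}
with a constant $0<c_3\le1$. The second bound also holds for the contribution of
the final round.

\emph{Step 4: adding up the rounds.} For a small constant $s>0$, \eqref{eq:gain}
gives
\[
 \E\, e^{-sZ/\sqrt B}\le1-c_3s+Cs^2\le e^{-c_3s/2}.
\]
Replace $Z$ by $\sqrt B$ in the complete rounds which are not regular. Then the
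bound $e^{-c_3s/2}$ holds conditionally in every complete round. By Markov's
inequality, the modified contributions of all rounds add up to at least
$cn\eps\sqrt B\ge cn\sqrt\eps$ with probability at least $1-Ce^{-cn\eps}$.

The final trajectory is a branch. By Lemma~\ref{lem:branch}(a), with probability
at least $1-e^{-n\eps}$ it freezes at most $40n\eps\le40c_0h^{-d}\le c_2h^{-d}$
cubes. Then all rounds are regular and nothing has been replaced. The term
$f(x_1)$ is negligible. We have therefore found a set $\cJ_+$ whose trajectory
satisfies $\frac1n\sum_if(x_i)\ge c\sqrt\eps$.

The same construction for $-f$ yields a set $\cJ_-$ with
$\frac1n\sum_if(x_i)\le-c\sqrt\eps$. The frequencies of $H$ along the two
trajectories differ by at least $2c\sqrt\eps$, whereas
$|\pi_{V_{\cJ_+}}(H)-\pi_{V_{\cJ_-}}(H)|\le C\eps$. Hence $\cJ_+$ or $\cJ_-$ has
the required property.
\end{proof}

For an integer $r\ge2$ let $\cV_r$ consist of those $V\in\cV$ whose partial
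derivatives of orders $1,\dots,r$ are continuous and bounded by $\alpha$. Define
$\cD_r$ like $\cD$, with $\cV_r$ in place of $\cV$. We use two classical entropy
bounds for functions normalized by $V(0)=0$. The class $\cV$ has $\eps$-nets in
the supremum norm with $\log N\le C\eps^{-d/2}$, see \cite{Br} or
\cite[Corollary~2.7.10]{VW}. The class $\cV_r$ has such nets with
$\log N\le C_r\eps^{-d/r}$, see \cite[Theorem~2.7.1]{VW}.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $\cU_n$ be the uniform driver sequence. With probability at
least $1-C\exp(-cn^{d/(d+2)})$,
\[
 c\,n^{-1/(d+2)}\le\cD(\cU_n)\le C\,n^{-1/(d+2)} .
\]
For $r\ge2$, with constants which also depend on $r$, and with probability at
least $1-C\exp(-cn^{d/(d+r)})$,
\[
 c\,n^{-r/(2d+2r)}\le\cD_r(\cU_n)\le C\,n^{-r/(2d+2r)} .
\]
For almost every infinite driver sequence these bounds hold for all large $n$.
\end{theorem}

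\begin{proof}
We have $\eta=0$ and $\pi_V^L=\pi_V$. We may assume that $n$ is large. For the
class $\cV$ put $r=2$. Let $h=n^{-1/(d+r)}$, so that $nh^r=h^{-d}$. The upper
bounds follow from Proposition~\ref{prop:upper} with $\eps=h^r$, $t=h^{-d}$ and
$\log N\le Ch^{-d}$. For the lower bounds apply Proposition~\ref{prop:steer} with
$\eps=c'h^r$, where $c'\le c_0$ is so small that all $V_\cJ$ belong to $\cV_r$.
The last statement follows from the Borel--Cantelli lemma.
\end{proof}

\begin{remark}
Dudley's integral $\int_0^1\sqrt{\log N(\eps)}\,\rd\eps$ is finite for $\cV$ if
$d\le3$, and for $\cV_r$ if $r>d/2$. For averages over independent points this is
the usual condition for a uniform rate $n^{-1/2}$. By Theorem~\ref{thm:main} it is
not sufficient when the supremum runs over the targets of the Metropolis
algorithm.
\end{remark}

\section{Beyond uniform driver sequences}\label{sec:beyond}

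On a grid of mesh $\eta$ the algorithm sees only $O(\eta^{-d})$ values of the
target. This limits the number of decisions which can be reversed separately. The
price is that the chain samples $\pi_V^L$ instead of $\pi_V$, so we first estimate
the difference of these measures.

\subsection{Grids for log-concave densities}

The grid $\eta\Z^d$ has an error of order $\eta$ on boxes, so we use a random
lattice near it. The averaging argument is a form of Siegel's mean value theorem
\cite{Si}; randomly dilated and shifted lattices are used similarly in \cite{Ul}.
We write $\ell=\log(1/\eta)$.

\begin{lemma}\label{lem:quad}
For every $0<\eta\le\eta_0$ there is a grid $L$ of mesh $\eta$ with
\[
 \sup_{V\in\cV}\sup_{A\in\mathscr B}|\pi_V^L(A)-\pi_V(A)|
 \le C\,\eta^{\min\{2,d/2\}}\,\ell^{d+1}.
\]
\end{lemma}

\begin{proof}
Let $\nu=\mu-\lambda$, normalize $V(0)=0$ and put $\rho=e^{-V}$. Both normalizing
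constants are at least $c$, and $G\in\mathscr B$. So it suffices to bound
$\sup_{V,A}|\nu(\rho1_A)|$.

\emph{Step 1: a random grid.} Let $\Xi$ be a matrix with independent entries,
uniform on $[-\frac1{2d},\frac1{2d}]$. Let $T=(I+\Xi)^{-\top}$, and let $\theta$ be
uniform modulo $L_0$. Since $\|\Xi\|\le1/2$, this is a grid of mesh $\eta$. The
dual lattice is $L_0^*=\eta^{-1}(I+\Xi)\Z^d$. For $k\in\Z^d\setminus\{0\}$, the
vector $(I+\Xi)k$ has a density bounded by $C|k|^{-d}$ and lies within $|k|/2$ of
$k$. The sum of these densities is bounded. Hence for $\phi\ge0$
\begin{equation}\label{eq:siegel}
 \E\sum_{\zeta\in L_0^*\setminus\{0\}}\phi(\zeta)\le C\eta^d\int\phi\,\rd\lambda .
\end{equation}
Let $u$ be bounded with compact support. As a function of $\theta$, $\mu(u)$ has
the Fourier coefficients $\widehat u(\zeta)$, $\zeta\in L_0^*$. Parseval's
identity, \eqref{eq:siegel} and Plancherel's theorem give
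\begin{equation}\label{eq:l2}
 \E\,\nu(u)^2\le C\eta^d\int u^2\,\rd\lambda .
\end{equation}

Let $\Delta$ be the supremum of $|\nu(S)|$ over all axis-parallel boxes
$S\subseteq[-2,2]^d$. Move the faces of $S$ outwards, or inwards, by $\eta^d$, and
convolve the indicator with the uniform density on $[-\eta^d,\eta^d]^d$. This
gives continuous functions above and below $1_S$ whose integrals differ by at most
$C\eta^d$. Their Fourier transforms are bounded by
\[
 \phi(\zeta)=C\prod_{k=1}^d\min\{1,\ |\zeta^{(k)}|^{-1},\ \eta^{-d}|\zeta^{(k)}|^{-2}\},
\]
and $\int\phi\,\rd\lambda\le C\ell^d$. By Poisson summation
$\Delta\le C\eta^d+\sum_{\zeta\ne0}\phi(\zeta)$. So \eqref{eq:siegel} yields
\begin{equation}\label{eq:box}
 \E\Delta\le C\eta^d\ell^d .
\end{equation}

\emph{Step 2: decomposition of $\rho$.} Extend $V$ to a convex $\alpha$-Lipschitz
function on $\R^d$ by $\inf_{y\in G}(V(y)+\alpha|x-y|)$. Let
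$Q\subseteq[-2,2)^d$ be a dyadic cube with side $t\le1$ and center $y$. Take a
subgradient $v$ of $V$ at $y$ and put
\[
 p_Q(x)=\rho(y)(1-\langle v,x-y\rangle),\qquad \omega_Q=\sup_Q|\rho-p_Q| .
\]
The function $U(x)=V(x)-V(y)-\langle v,x-y\rangle$ is convex and nonnegative, and
$Q$ lies in the convex hull of the points $y\pm d\,t e_k$. Hence
\[
 \omega_Q\le Ct^2+C\sup_QU
 \le Ct^2+C\sum_{k=1}^d\bigl(V(y+d\,te_k)-2V(y)+V(y-d\,te_k)\bigr).
\]
Along a row of cubes in direction $e_k$, the $k$th second differences telescope to
at most $2\alpha d^2t$. Therefore $\omega_Q\le Ct$, and the sum of $\omega_Q$ over
all cubes of side $t$ is at most $Ct^{2-d}$.

Let $\rho_t=\sum_Qp_Q1_Q$, the sum being over the cubes of side $t$, and put
$\rho_2=0$. We use the levels $t=1,\frac12,\dots,t_*$, where $\eta/2<t_*\le\eta$.
A cube of side $t_*$ has $\mu(Q)+\lambda(Q)\le C\eta^d$. Hence
$|\nu((\rho-\rho_{t_*})1_A)|\le C\eta^2$.

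On a cube $Q$ with side $t$ and lower corner $q$, the function $\rho_t-\rho_{2t}$
is affine. So it is a linear combination of the $d+1$ functions
\[
 \psi=1_Q\qquad\text{and}\qquad\psi=1_Q\,(x^{(k)}-q^{(k)})/t,\quad1\le k\le d.
\]
By the bounds for $Q$ and its parent, the coefficients have modulus at most $b_Q$,
where $b_Q\le Ct$ and $\sum_Qb_Q\le Ct^{2-d}$ on each level.

\emph{Step 3: cubes contained in $G$.} Here $A\cap Q$ is a box and $\psi$ is an
average of indicators of boxes. Thus $|\nu(\psi1_A)|\le\Delta$. The total
contribution of these cubes is at most
$C\Delta\sum_tt^{2-d}\le C\Delta\eta^{2-d}\ell$. By \eqref{eq:box} its expectation
is at most $C\eta^2\ell^{d+1}$.

\emph{Step 4: the other cubes which meet $G$.} There are at most $Ct^{1-d}$ of
them on level $t$. We claim that each satisfies
\begin{equation}\label{eq:rm}
 \E\sup_{A\in\mathscr B}|\nu(\psi1_A)|\le C\ell^d(\eta t)^{d/2}.
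\end{equation}
We follow the Rademacher--Menshov argument. Let $J=\lceil d\log_2(1/\eta)\rceil$.
Round the corner of $A$ down to a multiple of $2^{-J}t$ in each coordinate. This
removes at most $d$ slabs of thickness at most $\eta^d$ from $Q$, so it changes
$\nu(\psi1_A)$ by at most $C(\eta^d+\Delta)$. The rounded orthant meets $Q$ in a
disjoint union of dyadic boxes, with at most one box of each of $(J+1)^d$ shapes.
The boxes $I$ of one shape partition $Q$. By \eqref{eq:l2},
\[
 \E\max_I|\nu(\psi1_{I\cap G})|\le\Bigl(\sum_I\E\,\nu(\psi1_{I\cap G})^2\Bigr)^{1/2}
 \le C(\eta t)^{d/2}.
\]
Together with \eqref{eq:box} and $t>\eta/2$ this proves \eqref{eq:rm}. Since
$b_Q\le Ct$ for all $V$, the contribution of these cubes is bounded, uniformly in
$V$ and $A$, by a random variable with expectation at most
\[
 C\ell^d\eta^{d/2}\sum_tt^{2-d/2}\le C\eta^{\min\{2,d/2\}}\ell^{d+1}.
\]
For some grid the sum of the bounds in Steps 3 and 4 does not exceed its
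expectation.
\end{proof}

The power $\eta^2$ cannot be improved. This follows from the usual fooling
argument, which was applied to the integration of convex functions in \cite{KNP}.

\begin{lemma}\label{lem:fool}
There is a constant $c_4>0$ with the following property. If $h\le c_4$,
$\eps=\kappa h^2$ and $S\subset G$ has at most $c_4h^{-d}$ points, then there is a
set $\cJ$ of cubes with $V_\cJ=V_0$ on $S$ and
$\pi_{V_0}(H)-\pi_{V_\cJ}(H)\ge ch^2$.
\end{lemma}

\begin{proof}
For small $c_4$ the half ball $H$ contains at least $2c_4h^{-d}$ cubes. Let $\cJ$
consist of those which miss $S$. Their cores have total volume at least $c$.
Passing from $V_0$ to $V_\cJ$ lowers $\int_He^{-V}\rd\lambda$ by at least $c\eps$
and leaves the integral over $G\setminus H$ unchanged.
\end{proof}

\subsection{The optimal mesh}

\begin{theorem}\label{thm:grid}
Let $d\ge4$, $0<\eta\le\eta_0$ and $n\ge C$. Let $\cU_n$ be the random driver
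sequence on a grid of mesh $\eta$, and let $R(n,\eta)$ be given by
\eqref{eq:intro2}. For every such grid, with probability at least $1-1/n$,
\[
 \cD(\cU_n)\ge c\,R(n,\eta).
\]
For the grid of Lemma~\ref{lem:quad}, with probability at least $1-1/n$,
\begin{equation}\label{eq:gridupper}
 \cD(\cU_n)\le C\eta^2\ell^{d+1}
 +C\min\Bigl\{\Bigl(\frac{\log n}{n\eta^d}\Bigr)^{1/2},\ n^{-1/(d+2)}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
The set $L\cap G$ has at most $C\eta^{-d}$ points. So
Proposition~\ref{prop:upper} applies to $\cV$ with $\eps=1/n$ and
$\log N\le C\eta^{-d}\log n$. It also applies with $\eps=n^{-2/(d+2)}$ and
$\log N\le C\eps^{-d/2}$. We take the better choice and $t=\log n$, and add the
bound of Lemma~\ref{lem:quad}. This proves \eqref{eq:gridupper}.

For the lower bound, first apply Lemma~\ref{lem:fool} with $S=L\cap G$ and
$h=c\eta$. The functions $V_0$ and $V_\cJ$ have the same trajectory, so
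$\cD(\cU_n)\ge c\eta^2$. Now put
\[
 h=\max\{C_0\eta,n^{-1/(d+2)}\},\qquad\eps=c_0/(nh^d).
\]
Then $\eps\le c_0h^2$ and $R(n,\eta)\le\eta^2+C\sqrt\eps$. If $\eps<C_0\eta^4$,
nothing more is needed. Otherwise $\eps\ge C_0\eta^d$ and $\eta^{d+4}\le C/n$.
Hence $h\le Cn^{-1/(d+4)}$ and $n\eps=c_0h^{-d}\ge c\sqrt n$. For large $n$ all
assumptions of Proposition~\ref{prop:steer} hold. It gives
$\cD(\cU_n)\ge c\sqrt\eps$ with probability at least $1-1/n$.
\end{proof}

The choice $\eta=n^{-1/(d+4)}$ gives the following.

\begin{corollary}\label{cor:grid}
For $d\ge4$ and $n\ge2$ there is a driver sequence with
$\cD(\cU_n)\le C\,n^{-2/(d+4)}(\log n)^{d+1}$.
\end{corollary}

\begin{remark}
For $d=3$ the same proof gives \eqref{eq:gridupper} with $\eta^{3/2}$ in place of
$\eta^2$. With $\eta=n^{-1/6}$ we get $\cD(\cU_n)\le Cn^{-1/4}(\log n)^4$, while
the uniform driver sequence has the order $n^{-1/5}$.
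\end{remark}

\subsection{Lower bounds for arbitrary driver sequences}

Part (b) of the next theorem rests on the covering argument of Elekes \cite{El},
which was used for convex integrands in \cite{HNW}.

\begin{theorem}\label{thm:all}
Let $\cU_n$ be any driver sequence.
\begin{enumerate}
\item[(a)] We have $\cD(\cU_n)\ge c\,n^{-2/d}$.
\item[(b)] If $n\le\frac18(4/3)^d$, then $\cD(\cU_n)\ge c_*\min\{\alpha,1\}/\sqrt d$
with an absolute constant $c_*>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $S$ consist of $x_1$ and of those proposals along the trajectory of $V_0$
which lie in $G$. It has at most $n$ points. Every function which agrees with
$V_0$ on $S$ has the same trajectory. Apply Lemma~\ref{lem:fool} with
$h=cn^{-1/d}$.

(b) Define $S$ in the same way for the function $0$, and add the mirror images of
its points in the hyperplane $\{x^{(1)}=0\}$. Let $U(x)$ be the distance from $x$
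to the convex hull of $S$. Each point $x$ of the hull satisfies
$\langle y,x\rangle\ge|x|^2$, and hence $|x-y/2|\le1/2$, for some $y\in S$. So
$\{U<1/4\}$ is covered by $2n$ balls of radius $3/4$ and fills at most a quarter
of $G$. Put $a=\min\{\alpha,1\}/2$ and
\[
 V(x)=a\max\bigl\{0,\ U(x)+(x^{(1)}-1)/8\bigr\}.
\]
Then $V\in\cV$, $0\le V\le1$, and $V$ vanishes on $S$. So $V$ has the same
trajectory as the function $0$, whose target gives $H$ the probability $1/2$.

Let $x^{(1)}>0$ and let $\bar x$ be the mirror image of $x$. Then
$V(x)-V(\bar x)$ is nonnegative, and it equals $ax^{(1)}/4$ if $U(x)\ge1/4$. Under
the uniform distribution on $G$, the density of $x^{(1)}$ is at most $\sqrt d$.
Hence the set where $U\ge1/4$ and $|x^{(1)}|\ge1/(8\sqrt d)$ fills at least half
of $G$. It follows that
\[
 \pi_V(H)-\frac12
 =\frac{\int_{G\setminus H}\bigl(e^{-V(\bar x)}-e^{-V(x)}\bigr)\rd x}{2\int_Ge^{-V(x)}\,\rd x}
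 \ge\frac{a}{256\,e\sqrt d}.\qedhere
\]
\end{proof}

By part (b), no bound of the form $\cD(\cU_n)\le C_\alpha d^{\,q}n^{-s}$ with
fixed $q,s>0$ can hold for all $d$ and $n$, however the driver sequences are
chosen.

\begin{remark}\label{rem:w}
Let $x_1$ and the $z_i$ be arbitrary and fixed, and let only the $w_i$ be
independent standard exponential variables. Then $\cD(\cU_n)\ge cn^{-2/(d+2)}$ with
probability at least $1-\exp(-cn^{d/(d+2)})$. To see this, take
$h=c'n^{-1/(d+2)}$ with small $c'$, and $\eps=\kappa h^2$. The proof of
Lemma~\ref{lem:branch}(a) uses only the law of the $w_i$. So, with the stated
probability, the marginal steps of the trajectory of $V_0$ involve at most
$40n\eps\le c_4h^{-d}$ points. Lemma~\ref{lem:fool} for this set of points gives a
function $V_\cJ$ with the same trajectory.
\end{remark}

\section{Concluding remarks}

Proposition~\ref{prop:steer} depends on the target being chosen with knowledge of
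the driver sequence. If marginal decisions are altered without such knowledge,
\eqref{eq:poisson} shows that the bias of the sample average is only
$O(\eps+1/n)$. For $d\ge3$, uniform random numbers lose a power of $n$ against
random numbers on a lattice in the worst case. For large $d$ the lattice nearly
doubles the exponent.

We have determined the worst-case discrepancy of uniform driver sequences for
$d\ge2$ and, up to logarithms, that of random driver sequences on the best grids
for $d\ge4$. We have not determined the infimum of $\cD(\cU_n)$ over all driver
sequences. For $d\ge4$ its exponent lies between $2/(d+4)$ and $2/d$. By
Remark~\ref{rem:w}, an exponent above $2/(d+2)$ would require designing the
acceptance variables as well as the proposals. It also remains open whether some
driver sequence has the Monte Carlo rate for $d\le4$, and what the exact order for
uniform driver sequences is when $d=1$, where the proof of Lemma~\ref{lem:apart}
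fails.

\end{document}
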